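# The Reachability Loss of Marginal-Preserving Semi-Markov Strategies in Polytopal Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against a semi-Markov opponent, every strategy in a polytopal stochastic game can be replaced by a semi-Markov strategy that gives the same state distribution at every step. A lemma of Castro and D'Argenio states that one such replacement also preserves the probability of reaching every set of states. We show that this fails, and we determine by how much. Let $\kappa(n,T)$ be the worst-case factor, over $n$-state games, by which the best replacement lowers the probability of reaching some set, not necessarily absorbing, within $T$ steps. We prove that $\kappa(n,T)$ equals an explicit combinatorial quantity up to a factor polynomial in $n$, uniformly in $T$. It follows that $\log\kappa(n,T)\sim\sqrt{\log T\cdot\log(n^2/\log T)}$ when $\log n\ll\log T\ll n^2$. The loss is $2^{(1-o(1))n}$ exactly when $\log_2T\ge(\frac12-o(1))n^2$, and without a deadline it is $\Theta(2^n)$. The lower bounds already hold for one player on a star.

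## 1 Introduction

Much of the verification of stochastic systems rests on replacing a complicated strategy by a simple one. The basic tool is the theorem of Derman and Strauch [4]. It says that the state distributions produced by any strategy in a Markov decision process (MDP) are also produced by a strategy that sees only the current state and the clock. Following Castro and D'Argenio [3], we call such strategies *semi-Markov*. The replacement preserves all expected discounted and total rewards at once.

This is also the first step in the discretization of *polytopal stochastic games* (PSGs) in [3]. Lemma 2 of that paper states more: against a semi-Markov opponent, a single semi-Markov strategy preserves both the state distributions and all reachability probabilities. Its proof, however, builds a different strategy for each target. That suffices for the determinacy theorem of [3], which treats one objective at a time. It does not suffice when rewards and reachability are combined, and the simultaneous statement is false.

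In this paper we find the approximate version that is true. Let $\kappa(n,T)$ be the best factor up to which, in all $n$-state PSGs and against a semi-Markov opponent, a semi-Markov strategy with the same state distributions can retain all probabilities of reaching a set within $T$ steps. A union bound gives $\kappa(n,T)\le T+1$. Define

$$\Lambda(n,T)=\max\Big\{b_1\cdots b_h\ :\ h\ge0,\ b_j\in\{2,3,\dots\},\ \sum_{j}(b_j-1)\le n,\ \prod_{j=1}^h(b_1\cdots b_j)\le T\Big\}.$$

Our main result is that, for all $n\ge5$ and $T\ge1$,

$$\frac{\Lambda(n,T)}{12\,n^{10}}\ \le\ \kappa(n,T)\ \le\ 516\,n^9\,\Lambda(n,T).$$

This determines $\log\kappa(n,T)$ up to an additive $O(\log n)$ at every horizon. (Logarithms are in base 2.) For instance, at horizon $2^n$ the loss is $2^{(1+o(1))\sqrt{n\log n}}$. It reaches $2^{(1-o(1))n}$ only at horizon $2^{(1/2-o(1))n^2}$. Without a deadline we remove the polynomial factors and obtain $\Theta(2^n)$. The upper bounds hold for the Derman–Strauch strategy. The lower bounds hold for every semi-Markov strategy with the right state distributions.

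*Related work.* It is known that matching marginals or occupancy measures does not match the law of the play [7], and that constraints on non-absorbing targets can require memory [1,8]. This contrasts with the case of absorbing targets [5].

The closest work is Sonin's. For processes with boundedly many states, he showed that the Markov chain with the same laws of consecutive pairs is at least as likely to visit a target *infinitely often* [10]. He also proved that a bounded martingale with boundedly many values at each time has a *barrier*, a deterministic sequence that it crosses finitely often in expectation [9,11]. Gordon and Sonin [6] showed that constant barriers need not exist.

We take from Sonin the use of barriers and the view of a Markov chain as mixing liquids. Our contribution is the matching quantitative bounds, in particular the joint dependence on states and horizon, which to our knowledge had not been determined. The reuse of states in our examples is inspired by Bennett's pebbling strategy [2].

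*Outline of the paper.* Section 2 gives a motivating example and Section 3 fixes the notation. Section 4 defines the loss and studies $\Lambda$. Section 5 proves the upper bounds. Section 6 constructs the matching examples and derives the main theorem. Two calculations are deferred to the Appendix.

## 2 Roborta forgets where she has been

We borrow the robot Roborta from [3] and place her in a hall $o$ with doors to several rooms. From the hall she enters a room, with probabilities of her choice. In a room she stays or returns to the hall, again with probabilities of her choice.

Suppose there are two rooms, $c$ and $d$. Roborta enters one of them uniformly at random, returns, enters the other, and stays there. She visits $c$ with probability 1. A semi-Markov strategy with the same state distributions must toss a fair coin at each of the two visits to the hall, so it visits $c$ with probability $3/4$. This contradicts [3, Lemma 2] as worded: its first item, with $D$ the set of all states, forces equal state distributions, and its second item asks for probability 1.

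The following intuition, made precise in Section 6, explains how the loss can grow. Imagine a crowd of robots, each of which travels to the target and back through $b-1$ intermediate rooms. If outbound and returning robots share these rooms, a forgetful robot performs a random walk, and only about one trip in $b$ succeeds.

Only one leg of this route is in use at a time. Hence a single second set of rooms can subdivide all the legs, and the factors multiply. Reusing rooms has a price, since they must be filled and emptied each time they serve a new leg. Amortizing this price takes time, and $\Lambda(n,T)$ expresses the resulting trade-off.

## 3 Preliminaries

A PSG [3] has a finite set $S$ of states, each owned by player $\Box$ or player $\Diamond$. Each state has a finite nonempty set of nonempty polytopes of distributions on $S$. An action is a choice of one of these polytopes and a point in it, and the next state is drawn from that point.

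A *strategy* maps each finite sequence of states ending in a state of its player to a probability measure on the actions available there. It is *semi-Markov* if it depends only on the length and the last state of the sequence.

Fix an initial state $s_0$ and a semi-Markov strategy of $\Diamond$. A strategy $\pi$ of $\Box$ then induces a law $\mathbb P^\pi$ on plays $X_0X_1\cdots$. For $C\subseteq S$ and $T\in\mathbb N\cup\{\infty\}$, let $\Diamond^{\le T}C$ be the event that $X_i\in C$ for some $i\le T$. We omit the superscript when $T=\infty$.

A *mimic* of $\pi$ is a semi-Markov strategy $\pi^*$ such that
$$\mathbb P^{\pi^*}(X_i=s)=\mathbb P^{\pi}(X_i=s)\qquad\text{for all }i\text{ and }s.$$
By comparing coefficients of power series, this is equivalent to preserving the expected discounted reward for all positive reward functions on $S$ and all discount factors.

The *canonical mimic* is the strategy of [4]. At time $i$ and state $s$ it plays the average of $\pi(X_0\cdots X_i)$ under $\mathbb P^\pi(\,\cdot\mid X_i=s)$. It is arbitrary if $\mathbb P^\pi(X_i=s)=0$.

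**Lemma 1 (Derman–Strauch).** *Under the canonical mimic the play is a Markov chain, in general inhomogeneous, and each pair $(X_i,X_{i+1})$ has the same law as under $\pi$.*

*Proof.* Both players are semi-Markov, so the play is a Markov chain. Its transition law at time $i$ and state $s$ is $\mathbb P^\pi(X_{i+1}\in\cdot\mid X_i=s)$ whenever this is defined. For states of $\Box$ this holds by construction, and for states of $\Diamond$ because her strategy is semi-Markov. The claim follows by induction on $i$. ∎

## 4 Loss and Relay Plans

**Definition 1.** The *loss* $\kappa(n,T)$ is the infimum of the numbers $\kappa$ with the following property. For every PSG with at most $n$ states, every initial state, every semi-Markov strategy of $\Diamond$ and every strategy $\pi$ of $\Box$, some mimic $\pi^*$ of $\pi$ satisfies
$$\mathbb P^{\pi}(\Diamond^{\le T}C)\le\kappa\cdot\mathbb P^{\pi^*}(\Diamond^{\le T}C)\qquad\text{for all }C\subseteq S.$$

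Taking $C=S$ shows that $\kappa(n,T)\ge1$.

**Definition 2.** A *plan* is a finite sequence $(b_1,\dots,b_h)$ of integers $b_j\ge2$. Put $L_j=b_1\cdots b_j$. The plan has *size* $\sum_j(b_j-1)$, *gain* $L_h$ and *duration* $L_1\cdots L_h$. The empty plan has size 0, gain 1 and duration 1.

Thus $\Lambda(n,T)$ is the largest gain of a plan of size at most $n$ and duration at most $T$. Since $b\le2^{b-1}$, a plan of size $k$ has gain at most $2^k$.

We also need the inverse quantity. For real $x>0$, let $\tau(k,x)$ be the least duration of a plan of size at most $k$ and gain greater than $x$. It is $\infty$ if there is no such plan, and it is 1 if $x<1$.

**Lemma 2.** *If $1\le j\le k<n$ and $x\ge1$, then $\tau(k,x)\le nx\cdot\tau\big(k-j,\frac{x}{j+1}\big)$.*

*Proof.* We may assume that the right side is finite. Take a plan attaining $\tau(k-j,\frac x{j+1})$ and append the entry $j+1$. The result has size at most $k$ and gain greater than $x$. Delete leading entries as long as the gain stays above $x$. Since $x\ge1$, the last entry survives. All entries are at most $n$, so the final gain is at most $nx$. The other partial products are bounded by the corresponding ones of the initial plan. ∎

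The growth of $\Lambda$ is described next. The proof is in the Appendix.

**Proposition 1.** *Let $n\to\infty$ and $T=T(n)$.*

1. *If $\log T/\log n\to\infty$ and $\log T=o(n^2)$, then $\log\Lambda(n,T)=(1+o(1))\sqrt{\log T\cdot\log(n^2/\log T)}$.*
2. *$\log\Lambda(n,T)=(1-o(1))n$ if and only if $\log T\ge(\frac12-o(1))n^2$.*

## 5 Bounding the Loss

We look for a set of timed transitions that every successful play must use, and whose expected number of uses is small. By Lemma 1, this number is the same for $\pi$ and for its canonical mimic. The set will consist of the upward crossings of a barrier.

Fix a nonnegative supermartingale $Y_0,\dots,Y_T$ taking finitely many values. An *atom* of $Y_i$ is a value of positive probability, and this probability is its *mass*. For a nonempty bounded open interval $I$ and times $u\le v$, put
$$\Phi_i(\theta)=\mathbb E[\min(Y_i,\theta)],\qquad W(I;u,v)=\int_I\big(\Phi_u(\theta)-\Phi_v(\theta)\big)\,d\theta .$$
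We call $W$ the *energy*. It is additive over consecutive time intervals and over disjoint intervals $I$.

A *barrier* in $I$ is a deterministic sequence $d_u,\dots,d_v\in I$. Its *cost* is
$$\sum_{i=u}^{v-1}\mathbb P(Y_i<d_i,\ Y_{i+1}\ge d_{i+1}).$$

The next lemma, proved in the Appendix, says that energy is needed both to jump over an interval and to displace an atom.

**Lemma 3.** *We have $\Phi_{i+1}\le\Phi_i$ for all $i$. Moreover, for $I$ of length $\ell$:*

1. *For all $d,d'\in I$,*
$$\mathbb P(Y_i<d,\ Y_{i+1}\ge d')\le\mathbb P(Y_i\in I)+\mathbb P(Y_{i+1}\in I)+2W(I;i,i+1)/\ell^2 .$$
2. *Let $(x-r,x+r)\subseteq I$ and $i,i'\in[u,v]$. If $\mathbb P(Y_i=x)\ge m$ and $Y_{i'}$ has no atom in $(x-r,x+r)$, then $W(I;u,v)\ge mr^2/2$.*

Call a pair $(\alpha,\beta)$ of nonnegative reals *valid for $k$* if the following holds for all $I$, all $u\le v$ and all $M\ge0$. If each of $Y_u,\dots,Y_v$ has at most $k$ atoms in $I$, all of mass at most $M$, then some barrier in $I$ has cost at most
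$$\alpha\,W(I;u,v)/|I|^2+\beta M(v-u).$$
Increasing either component preserves validity. By Lemma 3.1, the pair $(2,2k)$ is valid for $k$.

The following lemma is the core of the upper bound. While little energy is spent, the heavy atoms stay almost in place. The gaps between them therefore contain fewer atoms, and lighter ones. Put
$$\varphi_k=\big(1-(k+1)^{-2}\big)^{-2},\qquad\Gamma_k=\varphi_1\cdots\varphi_k,\qquad\Gamma_0=1 .$$
The product telescopes, and $1\le\Gamma_k\le4$.

**Lemma 4.** *Let $k\ge1$ and $\lambda\ge1$. Suppose that $(\alpha_j,\beta_j)$ is valid for $k-j$, for each $j=1,\dots,k$. Then the pair*
$$\alpha=\varphi_k\max_j\,(j+1)\alpha_j+64(k+1)^7\lambda,\qquad\beta=\max_j\beta_j/\lambda$$
*is valid for $k$.*

*Proof.* Take $I=(a,a+\ell)$, $u\le v$ and $M$ as in the definition of validity. Put
$$r=\frac{\ell}{4(k+1)^3},\qquad I'=(a+r,\ a+\ell-r).$$
For $[u',v']\subseteq[u,v]$, let $m[u',v']$ be the largest mass of an atom in $I'$ of any of $Y_{u'},\dots,Y_{v'}$, or 0 if there is none. Call $[u',v']$ *quiet* if
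$$W(I;u',v')<\frac{r^2}{2\lambda}\,m[u',v'].$$

Set $u_1=u$. As long as possible, let $u_{p+1}$ be the least time in $(u_p,v]$ such that $[u_p,u_{p+1}]$ is not quiet. This partitions the times into blocks $[u_p,u_{p+1}-1]$ and a last block ending at $v$. Each block is quiet or a single instant. We choose a barrier in $I'$ on each block and concatenate these barriers.

*Steps between blocks.* Apply Lemma 3.1 to $I'$, whose length is at least $\ell/2$. Since $[u_p,u_{p+1}]$ is not quiet, the step from $u_{p+1}-1$ to $u_{p+1}$ costs at most
$$2k\,m[u_p,u_{p+1}]+\frac{8\,W(I;u_p,u_{p+1})}{\ell^2}\le\Big(\frac{4k\lambda}{r^2}+\frac8{\ell^2}\Big)W(I;u_p,u_{p+1}).$$
Together these steps cost at most $64(k+1)^7\lambda\,W(I;u,v)/\ell^2$.

*Inside a block.* A single instant costs nothing, so let $[u',v']$ be quiet. Then $m=m[u',v']$ satisfies $0<m\le M$. Call $x\in I'$ *heavy* if $\mathbb P(Y_i=x)\ge m/\lambda$ for some $i\in[u',v']$. Heavy points exist. By Lemma 3.2 and quietness, if $x$ is heavy then *every* $Y_i$ in the block has an atom in $(x-r,x+r)$.

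Choose a maximal set $x_1,\dots,x_j$ of heavy points at mutual distance at least $2r$. The intervals $(x_e-r,x_e+r)$ are disjoint subsets of $I$, and each contains an atom at every time of the block. Hence $1\le j\le k$.

Remove the intervals $[x_e-2r,x_e+2r]$ from $I'$. By maximality this removes all heavy points. What remains is a union of at most $j+1$ disjoint open intervals $J$, of total length at least
$$\ell-2r-4kr\ge\ell\,\big(1-(k+1)^{-2}\big).$$
By Cauchy–Schwarz, $\sum_J|J|^2\ge\ell^2/(\varphi_k(j+1))$. Since $\sum_JW(J;u',v')\le W(I;u',v')$, one of these intervals satisfies
$$\frac{W(J;u',v')}{|J|^2}\le\varphi_k(j+1)\frac{W(I;u',v')}{\ell^2}.$$

At every time of the block, $J$ contains at most $k-j$ atoms, all of mass at most $M/\lambda$. So it has a barrier of cost at most
$$\varphi_k(j+1)\alpha_j\frac{W(I;u',v')}{\ell^2}+\frac{\beta_j}{\lambda}M(v'-u').$$
Summing over the blocks and adding the steps between them proves the lemma. ∎

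We iterate Lemma 4 in two ways. For a finite horizon, we let $\lambda$ shrink along the recursion in proportion to the remaining gain. Without a deadline, we take $\lambda=1$.

**Lemma 5.**

1. *For $0\le k<n$ and $x\ge1/n$, the pair $\big(256\,n^9x,\ 2n/\tau(k,x)\big)$ is valid for $k$, where $1/\infty=0$.*
2. *There is an absolute constant $c_0\ge1$ such that $(c_02^k,0)$ is valid for $k$, for all $k\ge0$.*

*Proof.* For item 1, put $D=64n^8$. We show by induction on $k$, for all $x\ge1/n$, that
$$\big(\Gamma_kD(k+1)x,\ 2n/\tau(k,x)\big)$$
is valid for $k$. If $k=0$ or $x<1$, this pair dominates $(2,2k)$.

Otherwise apply Lemma 4 with $\lambda=nx$, using the induction hypothesis for $k-j$ and $x/(j+1)\ge1/n$. The first component obtained is at most $\Gamma_kDkx+Dx\le\Gamma_kD(k+1)x$. By Lemma 2, the second is
$$\max_j\frac{2n}{nx\,\tau\big(k-j,\frac x{j+1}\big)}\le\frac{2n}{\tau(k,x)} .$$

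For item 2, put $\sigma_k=2+\sum_{i=1}^k64(i+1)^72^{-i}$. This sequence is bounded. The pair $(\Gamma_k\sigma_k2^k,0)$ is valid for $k=0$. For $k\ge1$ its validity follows by induction from Lemma 4 with $\lambda=1$, because $j+1\le2^j$. ∎

**Proposition 2.** *In a PSG with at most $n$ states and against a semi-Markov opponent, the canonical mimic $\pi^*$ of any strategy $\pi$ satisfies, for all $C\subseteq S$ and all finite $T\ge1$,*
$$\mathbb P^\pi(\Diamond^{\le T}C)\le\min\big\{516\,n^9\Lambda(n,T),\ c_02^n\big\}\cdot\mathbb P^{\pi^*}(\Diamond^{\le T}C).$$

*Proof.* Write $p$ and $p^*$ for the two probabilities. We may assume that $C\neq\emptyset$ and $p^*\le\frac12$.

Let $q_i(s)$ be the probability that the chain of Lemma 1, started in $s$ at time $i$, is in $C$ at some time in $[i,T]$. Then $q_i=1$ on $C$. Off $C$, and for $i<T$, the function $q_i$ is the one-step average of $q_{i+1}$. Hence, under $\mathbb P^{\pi^*}$, the process $Y_i=q_i(X_i)$ is a supermartingale in $[0,1]$ with $Y_0=p^*$.

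Take $I=(\frac12,1)$. Each $Y_i$ has at most $n-1$ atoms in $I$. By Markov's inequality, they have mass at most $M=2p^*$. Also $W(I;0,T)/|I|^2\le2p^*$, since $0\le\Phi_T\le\Phi_0\le p^*$ on $I$. So every pair $(\alpha,\beta)$ valid for $n-1$ gives a barrier $d_0,\dots,d_T$ in $I$ of cost at most $2p^*(\alpha+\beta T)$.

Every play starts with $q_0(X_0)<d_0$, and $q_i(X_i)\ge d_i$ whenever $X_i\in C$. Hence
$$p\le\sum_{i<T}\mathbb P^{\pi}\big(q_i(X_i)<d_i,\ q_{i+1}(X_{i+1})\ge d_{i+1}\big).$$
By Lemma 1 we may replace $\pi$ by $\pi^*$ in this sum, which turns it into the cost of the barrier. Thus $p\le2p^*(\alpha+\beta T)$.

For the first bound, use Lemma 5.1 with $x=\Lambda(n,T)$. By the definition of $\Lambda$ we have $\tau(n-1,x)>T$, so $\beta T\le2n$. For the second bound, use Lemma 5.2. ∎

## 6 Attaining the Bound

The *star game* is the PSG of Section 2 with $n$ states, all owned by $\Box$. It has a hall $o$, which is the initial state, and $n-1$ rooms. The polytope at $o$ consists of all distributions on the rooms. The polytope at a room $U$ consists of all distributions on $\{U,o\}$.

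A *schedule* places $N$ balls in the rooms and then performs finitely many *moves*. Each move takes one specified ball to another room. We write $|U|$ for the current number of balls in $U$.

A schedule defines a random play, which follows a uniformly random ball:

- $X_0=o$, and $X_{2i+1}$ is the room of the ball after $i$ moves.
- For $i\ge1$, the state $X_{2i}$ is $o$ if move $i$ moves this ball, and is $X_{2i-1}$ otherwise.
- After the last move the play stays in its room.

This law is induced by a strategy, namely the one that chooses after each history the conditional law of the next state.

**Lemma 6.** *All mimics of the strategy of a schedule induce the same Markov chain. It first enters each room $U$ with probability $|U|/N$. At a move from $U$ to $V$, a play in $U$ goes to $V$ with probability $1/|U|$, and otherwise the play does not move. After the last move it stays in its room.*

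*Proof.* The first step is determined by the law of $X_1$. At time $2i-1$ the hall has probability 0, so no room receives probability from elsewhere in the next step. The law of $X_{2i}$ then forces $U$ to send probability $1/N$ to the hall, and the other rooms to send nothing. At time $2i+1$ the hall has probability 0 again. So no room sends anything in that step, and the hall must send its probability to $V$. After the last move the hall always has probability 0. ∎

To analyse this chain, fix an event determined by its past. Between later moves, the *heat* of a room $U$ is $N$ times the probability that the event holds and the chain is in $U$. The *temperature* $w_U\in[0,1]$ of a nonempty room is its heat divided by $|U|$.

By Lemma 6, a move from $U$ to $V$ carries heat $w_U$. We apply this rule to arbitrary initial temperatures. It is linear, conserves the total heat, preserves constant temperatures, and keeps temperatures in $[0,1]$ if they start there.

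Let $n\ge5$ and fix a nonempty plan $(b_1,\dots,b_h)$ of size at most $n-4$. For each $j$, reserve $b_j-1$ rooms, called the *relays of level $j$*. Put
$$Q_j=n^3L_j,\qquad B_0=1,\qquad B_j=Q_jB_{j-1}.$$

We define a *$j$-exchange* between two rooms $U$ and $V$. These rooms must hold at least $nB_j$ balls each and must not be relays of level at most $j$. All relays of level at most $j$ must be empty. The exchange swaps $B_j$ designated balls of $U$ with $B_j$ designated balls of $V$, and returns every other ball to its room.

A 0-exchange consists of two moves, one from $U$ to $V$ and then one from $V$ to $U$. For $j\ge1$, write $b=b_j$ and $m=nB_{j-1}$. Let $R_1,\dots,R_{b-1}$ be the relays of level $j$, and let $R_0=U$ and $R_b=V$. Split each designated set into $Q_j$ batches of $B_{j-1}$ balls, and proceed as follows.

1. Move $m$ undesignated balls from $U$ to each of $R_1,\dots,R_{b-1}$.
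2. Perform $Q_j$ rounds. Each round carries the next batch of $U$ to $V$ by $(j-1)$-exchanges between $R_{i-1}$ and $R_i$, for $i=1,\dots,b$. For $i<b$ the batch is swapped with any $B_{j-1}$ balls of $R_i$. For $i=b$ it is swapped with the next batch of $V$.
3. Move all balls in $R_1,\dots,R_{b-1}$ to $U$.

Step 1 takes at most $n^2B_{j-1}\le B_j$ balls from $U$. So it is possible, and every $R_i$ holds at least $nB_{j-1}$ balls before each exchange of step 2. After step 2, the room $V$ has exactly the required content. After step 3, so does $U$.

A $j$-exchange swaps $B_j$ balls, but under the mimic it transfers much less heat.

**Lemma 7.** *A $j$-exchange uses at most $3L_jB_j$ moves. If $U$ and $V$ start at temperatures $w_U$ and $w_V$, the net heat passed from $V$ to $U$ is $\gamma\,(w_V-w_U)$. Here $\gamma$ depends only on $j$, $|U|$ and $|V|$, and $0\le\gamma\le5B_j/L_j$.*

*Proof.* Let $\mu_jB_j$ be the number of moves. Then $\mu_0=2$. Steps 1 and 3 use at most $2n^2B_{j-1}\le B_j$ moves, so $\mu_j\le b_j\mu_{j-1}+1$. Hence $\mu_j+1\le b_j(\mu_{j-1}+1)$, which gives $\mu_j\le3L_j$.

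The sources and destinations of the moves do not depend on which balls are designated, and the relays start and end empty. So the heat passed is a linear function of $(w_U,w_V)$ that vanishes when $w_U=w_V$. It therefore has the stated form, where $\gamma\ge0$ is the heat passed when $w_U=0$ and $w_V=1$.

Define
$$g_0=1,\qquad g_j=\frac n{n-1}\cdot\frac{g_{j-1}}{b_j}+\frac1{nL_j}.$$
Since $n\ge5$ and $b_j\ge2$, induction gives $g_j\le1$. Moreover $g_jL_j+1\le\frac n{n-1}(g_{j-1}L_{j-1}+1)$. As $j\le n-1$, it follows that $g_jL_j\le2e-1<5$. It remains to prove $\gamma\le g_jB_j$ by induction on $j$. For $j=0$ this holds because a move carries heat at most 1.

Let $j\ge1$, and start from $w_U=0$ and $w_V=1$. The sizes of the rooms are the same in every round, so the $i$th exchange of a round always has the same coefficient $\gamma_i$. By induction,
$$\gamma_i\le G:=g_{j-1}B_{j-1}\le m/n .$$

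Let $F_i$ be the net heat passed from $R_i$ to $R_{i-1}$ during step 2. Then $F_b=\gamma$. For $1\le i<b$, the relay $R_i$ ends step 2 with heat $F_{i+1}-F_i\le m$. Hence $F_i\ge\gamma-bm$ for all $i$.

Suppose that $\gamma>bm$. Then all $F_i$ are positive, and so are all $\gamma_i$. Consider one round. Let $w_0,\dots,w_b$ be the temperatures at its start, let $f_i$ be the heat passed in its $i$th exchange, and put $f_0=0$. Just before the $i$th exchange, $R_i$ has temperature $w_i$ and $R_{i-1}$ has temperature $w_{i-1}-f_{i-1}/m$. Thus
$$f_i/\gamma_i-f_{i-1}/m=w_i-w_{i-1}.$$
Sum over $i$ and over the rounds, using $w_b-w_0\le1$ and $F_b>0$. This gives
$$Q_j\ \ge\ \sum_{i=1}^bF_i\Big(\frac1{\gamma_i}-\frac1m\Big)\ \ge\ b\,(\gamma-bm)\,\frac{1-1/n}{G}.$$
Hence, whether or not $\gamma>bm$,
$$\gamma\le bm+\frac n{n-1}\cdot\frac{Q_jG}{b}.$$
Since $bm\le n^2B_{j-1}=B_j/(nL_j)$ and $Q_jG=g_{j-1}B_j$, the right side is at most $g_jB_j$. ∎

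**Proposition 3.** *Let $n\ge5$, and take a nonempty plan of size at most $n-4$ and gain $L$. In the $n$-state star game there are a room $Z$ and a strategy $\pi$ such that:*

1. *$\pi$ reaches $Z$ with probability 1 within $\prod_{j=1}^h(n^9L_j)$ steps; and*
2. *every mimic $\pi^*$ of $\pi$ has $\mathbb P^{\pi^*}(\Diamond Z)\le6/L$.*

*Proof.* Besides the relays there are at least three rooms $A$, $H$ and $Z$. Put $B=B_h$ and $K=nL$. Place $K$ groups of $B$ balls in $A$, and $nB$ balls in $H$.

A *visit* moves all balls of $H$ to $Z$ and then moves them all back. The schedule starts with a visit. Then, for each group of $A$ in turn, it swaps that group with $B$ balls of $H$ by an $h$-exchange and performs a visit. Every ball passes through $Z$.

There are at most $3KLB+2(K+1)nB\le7n^2L^2B$ moves, so the schedule ends within $15n^2L^2B$ steps. We have $15\le n^2$, $L\le n^h$ and $B=\prod_j(n^3L_j)$. Item 1 follows.

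For item 2, measure heat for the event that $Z$ has been visited so far. This event does not change during an exchange. The room $A$ starts with heat 0 and is not affected by visits. By Lemma 7, each exchange adds at most $5B/L$ to its heat. At the end all balls are in $A$ or $H$, so the total heat is at most $5KB/L+nB=6nB$. Dividing by $N\ge nLB$ gives the claim. ∎

We can now state the main result.

**Theorem 1.** *For all $n\ge5$ and all finite $T\ge1$,*
$$\frac{\Lambda(n,T)}{12\,n^{10}}\le\kappa(n,T)\le516\,n^9\,\Lambda(n,T).$$
*Moreover, $2^n/96\le\kappa(n,\infty)\le c_02^n$ for an absolute constant $c_0$. The upper bounds hold for the canonical mimic, and the lower bounds hold in the one-player star game.*

*Proof.* The upper bounds follow from Proposition 2. For $T=\infty$ we pass to the limit, noting that the canonical mimic does not depend on $T$. The lower bound for $T=\infty$ is Proposition 3 for the plan with $n-4$ entries equal to 2.

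For finite $T$, take a plan $(b_1,\dots,b_h)$ attaining $\Lambda=\Lambda(n,T)$. If $\Lambda\le2n^{10}$, the lower bound follows from $\kappa\ge1$. Otherwise let $i$ be least with $L_i\ge n^9$. Since $b_i\le n+1$, we have $L_i\le2n^{10}$, and so $i<h$.

Delete the first $i$ entries. This lowers the size by at least $\log L_i\ge4$, so Proposition 3 applies to the remaining plan. The deadline it requires is
$$\prod_{j>i}\frac{n^9L_j}{L_i}\le\prod_{j>i}L_j\le T.$$
The remaining plan has gain $\Lambda/L_i\ge\Lambda/(2n^{10})$. Hence $\kappa(n,T)\ge\Lambda/(12n^{10})$. ∎

**Corollary 1.** *Let $n\to\infty$ and $T=T(n)$.*

1. *If $\log T/\log n\to\infty$ and $\log T=o(n^2)$, then*
$$\log\kappa(n,T)=(1+o(1))\sqrt{\log T\cdot\log(n^2/\log T)} .$$
2. *$\kappa(n,T)=2^{(1-o(1))n}$ if and only if $\log T\ge(\frac12-o(1))n^2$.*

*Proof.* By Theorem 1, $\log\kappa=\log\Lambda+O(\log n)$. So both items follow from Proposition 1, once we check that $\log n$ is negligible in item 1. If $\log T\le n$, the square root is at least $\sqrt{\log T\cdot\log n}$. Otherwise it is eventually at least $\sqrt n$. In both cases it grows faster than $\log n$. ∎

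## 7 Concluding remarks

The guarantee of Theorem 1 is one-sided, and no bound independent of the horizon holds for a player who wants to avoid the target. In the three-state star game, put $N$ balls in one room and let one of them shuttle to the other room and back $\lfloor T/4\rfloor$ times, where $T\ge4$. This strategy visits the second room with probability $1/N$. By Lemma 6, every mimic does so within $T$ steps with probability $1-(1-1/N)^{\lfloor T/4\rfloor}$. The ratio tends to $\lfloor T/4\rfloor$ as $N$ grows.

We have not optimized the polynomial factors, and they dominate the bounds at short horizons. Our lower bounds also use the requirement that all state distributions be preserved. We leave open how large the loss can be when the semi-Markov strategy must preserve only a fixed number of expected rewards.

## References

1. Avila, D., Junca, M.: On reachability of Markov chains: a long-run average approach. arXiv:1806.00052 (2018)
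2. Bennett, C.H.: Time/space trade-offs for reversible computation. SIAM J. Comput. 18(4), 766–776 (1989)
3. Castro, P.F., D'Argenio, P.R.: Polytopal stochastic games. arXiv:2502.16208 (2025)
4. Derman, C., Strauch, R.E.: A note on memoryless rules for controlling sequential control processes. Ann. Math. Statist. 37(1), 276–278 (1966)
5. Etessami, K., Kwiatkowska, M., Vardi, M.Y., Yannakakis, M.: Multi-objective model checking of Markov decision processes. Log. Methods Comput. Sci. 4(4) (2008)
6. Gordon, A., Sonin, I.M.: The expected number of intersections of a four valued bounded martingale with any level may be infinite. In: Optimality and Risk: Modern Trends in Mathematical Finance. Springer (2009)
7. Laroche, R., Tachet des Combes, R., Buckman, J.: Non-Markovian policies occupancy measures. arXiv:2205.13950 (2022)
8. Randour, M., Raskin, J.-F., Sankur, O.: Percentile queries in multi-dimensional Markov decision processes. Formal Methods Syst. Des. 50 (2017)
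9. Sonin, I.M.: A theorem on separation of jets and some properties of random sequences. Stochastics 21 (1987)
10. Sonin, I.M.: On an extremal property of Markov chains and sufficiency of Markov strategies in Markov decision processes with the Dubins–Savage criterion. Ann. Oper. Res. 29 (1991)
11. Sonin, I.M.: The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. IMS Collections 4 (2008). doi:10.1214/074921708000000264

## Appendix A. Remaining proofs

*Proof (of Lemma 3).* For all reals $y,y',\theta$,
$$\min(y',\theta)\le\min(y,\theta)+\mathbf 1_{y<\theta}\,(y'-y)-\mathbf 1_{y<\theta}\,(y'-\theta)^+ .$$
Substitute $y=Y_i$ and $y'=Y_{i+1}$, and take expectations. The middle term on the right has nonpositive expectation, because $Y$ is a supermartingale. Hence
$$\Phi_i(\theta)-\Phi_{i+1}(\theta)\ge\mathbb E\big[\mathbf 1_{Y_i<\theta}\,(Y_{i+1}-\theta)^+\big]\ge0 .$$

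For item 1, write $I=(a,a+\ell)$ and $\rho=\mathbb P(Y_i\le a,\ Y_{i+1}\ge a+\ell)$. For $\theta\in I$ the last expectation is at least $(a+\ell-\theta)\rho$. Integrating gives $W(I;i,i+1)\ge\rho\ell^2/2$. If $Y_i<d$ and $Y_{i+1}\ge d'$, and neither value is in $I$, then the event defining $\rho$ occurs. Item 1 follows.

For item 2, let $\Delta=\Phi_i-\Phi_{i'}$. This function has constant sign, and $|\Delta|\le\Phi_u-\Phi_v$. Put $g(z)=\Delta(x+z)+\Delta(x-z)$ for $z\in[0,r]$. The function $\Phi_i$ is continuous and piecewise linear with slope $\mathbb P(Y_i>\theta)$, and likewise for $\Phi_{i'}$. So, apart from finitely many $z$,
$$g'(z)=-\mathbb P(x-z<Y_i\le x+z)+\mathbb P(x-z<Y_{i'}\le x+z)\le-m .$$
If $\Delta\ge0$, this gives $g(z)\ge m(r-z)$. If $\Delta\le0$, it gives $g(z)\le-mz$. In both cases
$$W(I;u,v)\ge\int_0^r|g(z)|\,dz\ge mr^2/2 .\qquad∎$$

*Proof (of Proposition 1).* Put $t=\log T$.

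For item 1, put $w=\log(n^2/t)$. The hypotheses give $w\to\infty$ and $t/w\to\infty$. Any $R$ of order $\sqrt{t/w}$ satisfies $n/R=\Theta(2^{w/2}\sqrt w)$. Hence both $\log(1+n/R)$ and $\log\lfloor n/R\rfloor$ equal $(\frac12+o(1))w$.

For the lower bound, fix $\varepsilon\in(0,1)$. Take $h=\lfloor2(1-\varepsilon)\sqrt{t/w}\rfloor$ entries, all equal to $b=\lfloor n/h\rfloor$. This plan has size at most $n$. The logarithm of its duration is
$$\tfrac12h(h+1)\log b=\big((1-\varepsilon)^2+o(1)\big)\,t,$$
which is eventually at most $t$. The logarithm of its gain is $(1-\varepsilon+o(1))\sqrt{tw}$.

For the upper bound, take a plan of size at most $n$, duration at most $T$ and gain $2^z$. Pad it on the left with entries 1, so that $L_j=1$ for $j\le0$. By the AM–GM inequality, its last $r$ entries have product at most $(1+n/r)^r$. For $1\le r\le R$,
$$r\log(1+n/r)\le r\log(1+n/R)+r\log(R/r)\le r\log(1+n/R)+R .$$
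Therefore
$$t\ge\sum_{r=0}^{R-1}\log L_{h-r}\ge Rz-\tfrac12R^2\log(1+n/R)-R^2 .$$
Taking $R=\lceil2\sqrt{t/w}\rceil$ gives $z\le(1+o(1))\sqrt{tw}$.

For item 2, recall that $\Lambda(n,T)\le2^n$. If $t\ge(\frac12-o(1))n^2$, take $h=\min(n,\lfloor\sqrt{2t}\rfloor-1)$ entries equal to 2. This plan has duration $2^{h(h+1)/2}\le T$ and gain $2^{(1-o(1))n}$.

Conversely, suppose that a plan of size at most $n$ has gain $2^z$ with $z\ge(1-\varepsilon)n$, where $\varepsilon<\frac16$. Let $y$ be the sum of $b_j-1$ over its entries $b_j\ge3$. For such entries $\log b_j\le\frac45(b_j-1)$. So $z\le n-y/5$, and hence $y\le5\varepsilon n$. The number of entries equal to 2 is at least $z-y\ge(1-6\varepsilon)n$. Since $L_j\ge2^j$, the logarithm of the duration is at least $\frac12(1-6\varepsilon)^2n^2$. ∎
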